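# Multiple imputation and over-imputation with Gaussian process imputation models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple imputation when the log conditional density in the imputation model has a Gaussian process prior with an arbitrary fixed covariance and suitably bounded paths. The data are missing at random in any pattern, the probability of a complete record is bounded away from zero, and the complete-sample estimator is asymptotically linear with a consistent variance estimator. Without smoothness or rate conditions, we find the repeated-sampling limit of the multiple imputation estimator and the bias of Rubin's variance estimator, for all populations outside a set whose prior probability tends to zero. In the same sense, a new combining rule based on over-imputation is asymptotically unbiased for every such analysis. For moments of bounded functions, bounded paths and outcomes that are wholly observed or wholly missing, the results hold at prior-almost every fixed population under polynomial approximation conditions with arbitrarily small exponent. An example shows that, in general, no estimator attains the same limit at every population.

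*Some key words:* Bernstein–von Mises theorem; Brascamp–Lieb inequality; Congeniality; Missing at random; Semiparametric model.

## 1. Introduction

Multiple imputation (Rubin, 1987) is meant to let one set of completed files serve many analyses. Its variance formula can fail when the imputer and the analyst are uncongenial (Fay, 1992; Meng, 1994). Yang & Kim (2016) showed that this happens even for method of moments estimators. They computed the bias and removed it by over-imputation, that is, by also imputing the values that were observed.

Their argument rests on the Bernstein–von Mises theorem for a finite-dimensional imputation model. The theories of Wang & Robins (1998), Robins & Wang (2000) and Xie & Meng (2017) are also parametric; see Yu et al. (2026) for recent work covering predictive mean matching. Imputers, however, are advised to use flexible models (Murray, 2018), for which that theorem can fail (Cox, 1993; Freedman, 1999). Semiparametric versions need smoothness and no-bias conditions (Castillo & Rousseau, 2015; Ray & van der Vaart, 2020), or a correction tailored to the estimand (Yiu et al., 2023). For nonmonotone missingness, Chérief-Abdellatif & Näf (2026) obtain posterior contraction rates. Closest in spirit to this paper, Ritov et al. (2014) showed that the posterior inherits root-$n$ consistency, at populations typical of the prior, from any uniformly root-$n$ consistent estimator. A rate does not determine the coverage of an interval.

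In this paper, we extend the theory of Yang and Kim to Gaussian process imputation models, including additive, odds-ratio and fully nonparametric ones. We allow any pattern of missingness at random with complete-record probability bounded below, and any asymptotically linear analysis. The conclusions concern repeated sampling from a fixed population, apart from a set of populations of vanishing prior probability. Section 5 reduces this set to a fixed null set in the setting of Yang and Kim, under boundedness and mild approximation conditions.

The results cannot be obtained by comparing the posterior with a good frequentist estimator, because in some of these models no estimator has the required limit at every population. The proof instead uses log-concavity of the posterior given a random subsample of the complete records.

## 2. Basic Setup

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $Z=(X,Y)$. The covariate $X$ is always observed and has an arbitrary fixed law $Q$ on a Polish space; it may be constant. Of $Y\in\mathbb R^q$, only the coordinates $Y_R$ are observed. We assume that $\mathrm{pr}(R=r\mid Z)$ is a fixed function of $(X,Y_r)$ for each $r$, and that the probability $\pi(Z)$ of a complete record is at least some $\sigma>0$. Neither the imputer nor the analyst needs to know $Q$ or the response mechanism.

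The imputation model has density
$$
f(y\mid x;\theta)=e^{\theta(x,y)}\Big/\int e^{\theta(x,y')}\,\nu(dy')
$$
with respect to a product probability measure $\nu$. Fix $w(y)\ge1$ with $\int e^{cw}d\nu<\infty$ for all $c$. The function $\theta$ lies in a separable Banach space of measurable functions with norm $\|\theta\|_w=\sup|\theta(x,y)|/w(y)$. The prior $\Pi$ is any Gaussian measure on this space. Its reproducing kernel Hilbert space is $H$, with inner product $(\cdot,\cdot)_H$ and norm $|\cdot|_H$. We write $P=P_\theta$ for the law of $Z$.

For example, $\theta=y\vartheta(x)$ gives logistic, Poisson or unit-variance normal regression, according to the choice of $\nu$. Here $\vartheta$ may be any continuous Gaussian process on a compact set, whether linear, additive or unrestricted. Adding a term $b(y)$ gives an odds-ratio model, and $\theta=\sum_{j<k}\theta_{jk}(y_j,y_k)$ gives a joint model with pairwise interactions.

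The analyst has a complete-sample estimator $\hat\eta_n$ of a scalar $\eta=\eta(P)$, and a variance estimator $\hat V_n$.

**Condition 1.** For $\Pi$-almost every $\theta$, under complete sampling from $P=P_\theta$,
$$
\hat\eta_n=\eta+n^{-1}\sum_{i=1}^n\psi(Z_i)+o_p(n^{-1/2}),\qquad n\hat V_n=W+o_p(1),
$$
where $\psi=\psi_P$ has mean zero and variance $W\in(0,\infty)$, and $\eta(P)$ and $\psi_P(z)$ are jointly measurable.

The method of moments estimator of $E\{g(Z)\}$ has $\psi=g-\eta$. For a fixed $M\ge2$, the procedure is as follows.

*Step 1.* (Imputation) Independently for $j=1,\ldots,M$, draw $\theta^{(j)}$ from the posterior. Then draw the missing values from their conditional law under $\theta^{(j)}$.

*Step 2.* (Analysis) Evaluate $\hat\eta_n$ and $\hat V_n$ on the $j$th completed file, obtaining $\hat\eta^{(j)}$ and $\hat V^{(j)}$.

*Step 3.* (Combination) Let $\hat\eta_{\rm MI}$ and $B_M$ be the sample mean and variance of the $\hat\eta^{(j)}$, and let $W_M$ be the mean of the $\hat V^{(j)}$. Rubin's estimator is $\hat V_{\rm MI}=W_M+(1+M^{-1})B_M$.

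We say that a limit law holds *in prior probability* if the bounded Lipschitz distance between the sampling law at $\theta$ and the limit law at $\theta$ tends to zero in $\Pi$-probability. This is a statement about individual populations, and is stronger than correct coverage on average over the prior.

## 3. Main Result

Fix $\theta$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ under $\theta$. Write
$$
\bar h=h-E(h\mid X),\qquad Ah=E(h\mid R,X,Y_R).
$$
The tangent space $S$ of the imputation model is the closure of $\{\bar h:h\in H\}$. Since $\|Ah\|^2\ge\sigma\|h\|^2$, the space $AS$ is closed, and there is a unique $\phi\in AS$ with
$$
\langle\phi,As\rangle=\langle\psi,s\rangle\qquad(s\in S).
$$
Let $\kappa$ be the projection of $A\psi$ on $AS$, and put $\rho=A\psi-\kappa$ and $e=\psi-A\psi$. Then $\psi=e+\kappa+\rho$ is an orthogonal decomposition, so $W=\|e\|^2+\|\kappa\|^2+\|\rho\|^2$. Define
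$$
T=\|\phi\|^2+\|\rho\|^2,\qquad B=\|e\|^2+\|\phi-\kappa\|^2 .
$$

**Theorem 1.** *In the setup of §2, under Condition 1, the following limit holds in prior probability:*
$$
\{n^{1/2}(\hat\eta_{\rm MI}-\eta),\ nW_M,\ nB_M\}\ \to\ \{N(0,T+B/M),\ W,\ B\chi^2_{M-1}/(M-1)\},
$$
*with independent components. The mean of the limit of $n\hat V_{\rm MI}$ therefore exceeds the limiting variance by*
$$
W+B-T=2\{\|e\|^2-\langle\phi-\kappa,\kappa\rangle\}. \tag{1}
$$

The proofs of the theorems are in the Appendix.

*Remark 1.* Take a finite-dimensional model and a scalar outcome, with response indicator $\delta$ and response rate $p_0$. Then $\|e\|^2=(1-p_0)E[\mathrm{var}\{g(Y)\mid X\}\mid\delta=0]$ and $\langle\phi-\kappa,\kappa\rangle=(1-p_0)\dot m_0^{\rm T}\mathcal I^{-1}\dot m_1$. Here $\mathcal I$ is the information per respondent and $\dot m_k$ is the mean gradient of $E\{g(Y)\mid X;\theta\}$ given $\delta=k$. Thus (1) reduces to the formula in Theorem 1 of Yang & Kim (2016).

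**Corollary 1.** *The bias (1) vanishes for every response mechanism allowed in §2 if and only if $\bar\psi\in S$.*

*Proof.* If $\bar\psi\in S$, then $\kappa=A\bar\psi$ and $\langle\phi,\kappa\rangle=\|\bar\psi\|^2=\|e\|^2+\|\kappa\|^2$, so (1) is zero. Conversely, let $Y$ be wholly observed with constant probability $p_0<1$ and otherwise wholly missing. If $s$ is the projection of $\bar\psi$ on $S$, then $e=(1-\delta)\bar\psi$, $\kappa=\delta s$ and $\phi=\delta s/p_0$. Hence (1) equals $2(1-p_0)\|\bar\psi-s\|^2$. □

*Remark 2.* For a continuous outcome, no finite-dimensional $S$ contains $\bar g$ for every bounded $g(Y)$. If $Y$ has compact range, there is a simple remedy: add to $\theta$ an independent Gaussian process $b(y)$ with full support in the continuous functions. Then $S$ contains $\bar g$ for every square-integrable $g(Y)$. The bias (1) then vanishes for every analysis of the marginal law of $Y$ that satisfies Condition 1, such as means, proportions and quantiles. Odds-ratio imputation models of this form were proposed by Chen et al. (2011).

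## 4. Alternative Variance Estimation

An imputer with many covariates usually has to impose structure, and then $\bar\psi\notin S$ for some analyses. We use over-imputation to correct the variance for all of them.

In Step 1, also draw an entire outcome $\tilde Y_i^{(j)}$ from $f(\cdot\mid X_i;\theta^{(j)})$ for every unit, independently of the other draws given $\theta^{(j)}$. Let $\tilde\eta^{(j)}$ be $\hat\eta_n$ evaluated on the file $\{(X_i,\tilde Y_i^{(j)})\}$. Let $J_M$ be the sample covariance of the $M$ pairs $(\hat\eta^{(j)},\tilde\eta^{(j)})$, with divisor $M-1$. We propose
$$
\hat V_{\rm OI}=W_M-(1-M^{-1})B_M+2J_M. \tag{2}
$$

**Theorem 2.** *Under the assumptions of Theorem 1, in prior probability,*
$$
\{n^{1/2}(\hat\eta_{\rm MI}-\eta),\ n\hat V_{\rm OI}\}\ \to\ \{N(0,T+B/M),\ V_M\},
$$
*where the components are independent, $E(V_M)=T+B/M$ and $\mathrm{var}(V_M)=O(M^{-1})$. If $\gamma_{n,M}(\theta)$ is the coverage at $\theta$ of the interval $\hat\eta_{\rm MI}\pm z_{1-\alpha/2}\max(\hat V_{\rm OI},0)^{1/2}$, then*
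$$
\lim_{M\to\infty}\limsup_{n\to\infty}\int|\gamma_{n,M}(\theta)-(1-\alpha)|\,\Pi(d\theta)=0 .
$$

*Remark 3.* The estimator of Yang & Kim (2016) is built from the unit-level values $g(y_i)$ of a scalar outcome. Rule (2) uses only the output of the analyst's complete-sample software on $2M$ files. It needs neither the imputation model nor the response indicators. Since $\hat V_{\rm MI}-\hat V_{\rm OI}=2(B_M-J_M)$, the same output estimates the bias of Rubin's rule for the analysis at hand.

## 5. The Exceptional Populations

In Theorems 1 and 2, the exceptional set may change with $n$. We now fix it, in the setting where $Y$ is wholly observed, $\delta=1$, or wholly missing, $\delta=0$.

**Condition 2.** There is a $c>0$ such that:

(a) the eigenvalues of the prior covariance operator on $L^2(Q\otimes\nu)$ satisfy $\sum_{l>k}\lambda_l=O(k^{-c})$;

(b) for every $r\ge1$, each of $\phi$ and $\kappa$ is within $L^2$-distance $L(\theta)r^{-c}$ of some $\delta\bar h$ with $|h|_H\le r$, where $L$ has finite prior moments of all orders.

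**Theorem 3.** *In the setup of §2, let $Y$ be wholly observed or wholly missing, and let $w=1$. Let $\hat\eta_n$ be the sample mean of a bounded nondegenerate $g(Z)$, with $n\hat V_n$ the sample variance. Under Condition 2, the limit laws in Theorems 1 and 2 hold as $n\to\infty$ at every fixed $\theta$ outside a $\Pi$-null set.*

*Remark 4.* The exponent $c$ may be arbitrarily small. Consider a binary outcome with $g=y$. Let $\pi$ and the density of $X$ be positive and Hölder continuous on $[0,1]^d$, and give the logit a Matérn prior or a sum of independent univariate Matérn priors. Condition 2 then holds for every $d$, every Hölder exponent and every Matérn order.

To see this, note that (a) follows from mean-square Hölder continuity. Both $\phi$ and $\kappa$ have the form $\delta\{Y-E(Y\mid X)\}v(X)$. In the unrestricted model, $v=1/\pi$ and $v=1$, respectively. In the additive model, the normal equations express each component of $v$ through integrals of the others against Hölder kernels. So $v$ is Hölder, with norm at most exponential in a Hölder norm of the logit. Mollifying $v$ gives (b), because the Matérn spaces are Sobolev spaces.

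Some exceptional set is unavoidable. Let $X$ be uniform on $[0,1]$, let $\nu$ be uniform on $\{-1,1\}^2$, and take $\theta=\vartheta(x)(y_1+y_2)$ and $g=y_1y_2$. With $m=\tanh\vartheta$, we have $\eta=\int m^2$. Let $Y$ be observed with constant probability $p_0=10^{-3}$.

For a Gaussian prior with full support in $C[0,1]$, the projection of $\bar\psi$ on $S$ is $m(Y_1+Y_2-2m)$. Whenever $|m|\le p_0$, this gives $T\le4p_0$ and $B\le1+2p_0$, so the limiting variance $T+B/M$ is less than one. The next result adapts the constructions of Bickel & Ritov (1988) and Ritov & Bickel (1990).

**Proposition 1.** *In this example, there are a prior $\Pi'$ on Hölder continuous functions with $|m|\le p_0$, and sample sizes $n_k\to\infty$, such that every sequence of estimators $\check\eta_n$ satisfies*
$$
\liminf_{k\to\infty}\int\mathrm{pr}_\theta(n_k^{1/2}|\check\eta_{n_k}-\eta|>3)\,\Pi'(d\theta)\ge1/4 .
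$$
*Hence no estimator has the limit $N(0,T+B/M)$ at every Hölder continuous $\vartheta$.*

By Theorem 3, multiple imputation does have this limit almost everywhere under a Matérn prior of any order, since $m$ is then Hölder. Proposition 1 also shows that the Gaussian prior cannot be replaced by an arbitrary prior on the same model.

## 6. Discussion

Within the class studied, the covariance of the prior affects the limit laws only through the tangent space $S$. If $S$ contains the analyst's centred influence function $\bar\psi$, Rubin's rule is asymptotically unbiased. Rule (2) is asymptotically unbiased whether or not it does.

The population must be typical of the prior, so misspecified imputation models are not covered. The exceptional set can depend on the analysis and on the response mechanism. There is therefore no conflict with Robins & Ritov (1997), whose negative results allow the mechanism and the regression function to be aligned. Conversely, theorems such as those of Ray & van der Vaart (2020) cover every population in a smoothness class, which ours do not.

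We have assumed exact posterior draws and a fixed covariance, and have not examined finite-sample performance. For small $M$, the estimator (2) can be negative.

## Appendix

### A.1. Preliminaries

Throughout, $C$ denotes a constant that may change from line to line. For an orthonormal basis $(h_l)$ of $H$, we have $\theta=\theta_0+\sum_l\xi_lh_l$ almost surely in norm, with independent standard normal $\xi_l$. Also $\sum_lh_l(x,y)^2\le Cw(y)^2$, and $\|\theta\|_w$ has all exponential moments by Fernique's theorem (Bogachev, 1998).

Define $c_\theta(b,x)\in H$ and an operator $\mathcal I_\theta(x)$ on $H$ by
$$
(c_\theta(b,x),v)_H=\mathrm{cov}_\theta(b,v\mid x),\qquad \mathcal I_\theta(x)h=c_\theta(h,x).
$$
Then $|c_\theta(b,x)|_H^2\le\mathrm{var}_\theta(b\mid x)\,\mathrm{tr}\,\mathcal I_\theta(x)$. Jensen's inequality gives $f\le\exp\{\|\theta\|_w(w+\int w\,d\nu)\}$, so this trace is bounded in $x$ for each $\theta$. If $w=1$, it is bounded in $\theta$ as well. Writing $D_v$ for the derivative in $\theta$ along $v\in H$, we have $D_vE_\theta(b\mid x)=\mathrm{cov}_\theta(b,v\mid x)$.

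**Lemma 1.** *Let $E^*$ be posterior expectation given finitely many complete records with covariates $x_i$. Let $F(\theta)$ be continuously differentiable along $H$, and put*
$$
\Gamma(F)=\sup_{v\in H,\,v\neq0}\frac{(D_vF)^2}{|v|_H^2+\sum_i\mathrm{var}_\theta(v\mid x_i)} .
$$
*If $F$ and $\Gamma(F)$ are bounded and continuous, then $E^*|F-E^*F|^p\le C_pE^*\Gamma(F)^{p/2}$ for $p=2,4,8,\ldots$, with universal constants $C_p$ and $C_2=1$.*

*Proof.* Brascamp & Lieb (1976, Theorem 4.1) show that a density $e^{-U}$ on $\mathbb R^k$ with continuous positive definite Hessian $U''$ satisfies $\mathrm{var}(F)\le E\{\nabla F^{\rm T}(U'')^{-1}\nabla F\}$. Truncate the series for $\theta$ after $k$ terms. The Hessian of the negative log posterior is then the denominator of $\Gamma$, restricted to the span of $h_1,\ldots,h_k$. This proves the case $p=2$ for the truncated prior.

The likelihood is continuous and at most $\exp(C\|\theta\|_w)$, with $C$ depending on the data. By Jensen's inequality and Fernique's theorem it is uniformly integrable along the truncations, so we may let $k\to\infty$.

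For larger $p$, centre $F$ and apply the case $p=2$ to $F^{p/2}$. This gives $E^*F^p\le(E^*F^{p/2})^2+(p^2/4)E^*\{F^{p-2}\Gamma(F)\}$. Induction and Young's inequality complete the proof. □

In the applications below, the continuity requirements hold because $\theta\mapsto f(\cdot\mid x;\theta)$ is continuous into $L^1(w^2\nu)$.

We now work under the joint law in which $\theta\sim\Pi$. Attach to each unit a fresh draw $\tilde Y_i$ from $f(\cdot\mid X_i;\theta)$, and an indicator $K_i$. The indicator is zero for an incomplete record, and equals one with probability $\sigma/\pi(Z_i)$ for a complete record. It is used only in the proof, and it changes neither the posterior nor the operator $A$. Since $\mathrm{pr}(K=1\mid Z)=\sigma$, the records with $K_i=1$ form a random sample from $P$.

Let $O=(R,X,Y_R,K)$. Let $\mathcal D_n$ be generated by $O_1,\ldots,O_n$, and let $\mathcal E_n\subset\mathcal D_n$ be generated by the $K_i$ and the records with $K_i=1$. A *statistic* is a $\mathcal D_n$-measurable variable; it may involve $Q$, $\Pi$ and the response mechanism. Because $P$ is the limit of the empirical law of the kept records, martingale convergence gives, as in Doob (1949),
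$$
E\{\beta(P)\mid\mathcal D_n\}\to\beta(P),\qquad E\{\beta(P)\mid\mathcal E_n\}\to\beta(P) \tag{A1}
$$
almost surely for every bounded measurable $\beta$.

A *field* is a jointly measurable function $\chi=\chi_P(Z,R,K,\tilde Y)$ with mean zero and finite variance under $P$. We write $\mathbb G_n\chi$ for $n^{-1/2}$ times its sum over the units. The functions of §3 have such versions, since they are obtained from conditional expectations and projections on spaces with countable measurable spanning sets.

### A.2. Directions orthogonal to the model

**Lemma 2.** *If a field $\chi$ is a function of $O$ and is orthogonal to $AS$, then $\mathbb G_n\chi=N_n+o_p(1)$ for some statistics $N_n$.*

*Proof.* It suffices, for each $\varepsilon>0$, to find fields $\chi_l$, statistics $N_{nl}$ and a measurable integer index $l(P)$ such that
$$
\|\chi-\chi_{l(P)}\|\le\varepsilon,\qquad \limsup_nE(|\mathbb G_n\chi_{l(P)}-N_{n,l(P)}|\wedge1)\le\varepsilon. \tag{A2}
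$$
Indeed, by (A1) the posterior mode of $l(P)$ eventually equals $l(P)$. Substituting it gives statistics with limiting error at most $2\varepsilon$, and a diagonal argument removes $\varepsilon$.

Put $u=E(\chi\mid Z)$. Then $\langle u,s\rangle=\langle\chi,As\rangle=0$ for $s\in S$, so $\bar u\perp S$. Following the decomposition of Robins et al. (1994), write
$$
\chi=(\chi-\sigma^{-1}Ku)+\sigma^{-1}KE(u\mid X)+\sigma^{-1}K\bar u .
$$
We treat the three terms separately. Below, $(b_l)$ is a countable family of bounded functions of the indicated argument that is dense in $L^2$ of every law.

The first term is approximated by the fields $b_l(O)-\sigma^{-1}KE\{b_l(O)\mid Z\}$, and the second by the fields $\sigma^{-1}K\{b_l(X)-\int b_l\,dQ\}$. These are functions of $O$ that do not involve $\theta$. Their sums are statistics, so (A2) holds.

For $K\bar u$, take $\chi_l=K\bar b_l(Z)$ and let $l(P)$ be the first $l$ with $\|\bar u-\bar b_l\|\le\varepsilon$. Fix $b=b_l$, and put
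$$
F(\theta)=n^{-1/2}\sum_iK_i\{b(Z_i)-E_\theta(b\mid X_i)\},\qquad N_{nl}=E(F\mid\mathcal E_n).
$$
Lemma 1 applies to the posterior given $\mathcal E_n$. With $\hat{\mathcal I}=n^{-1}\sum_iK_i\mathcal I_\theta(X_i)$,
$$
\Gamma(F)^{1/2}=\sup_v\frac{|n^{-1/2}\sum_iK_i\,\mathrm{cov}_\theta(b,v\mid X_i)|}{(v,(1+n\hat{\mathcal I})v)_H^{1/2}},
$$
which is at most $\sup|b|$ by the Cauchy–Schwarz inequality.

Fix $\theta$ and write $\bar b=s+u'$, with $s\in S$ and $u'\perp S$. The contribution of $s$ to the supremum is at most $\{n^{-1}\sum_i\mathrm{var}_\theta(s\mid X_i)\}^{1/2}$, which tends to $\|s\|$. The contribution of $u'$ is $|(1+n\hat{\mathcal I})^{-1/2}\Xi_n|_H$, where $\Xi_n=n^{-1/2}\sum_iK_ic_\theta(u',X_i)$. The summands of $\Xi_n$ are square-integrable, and have mean zero because $u'\perp S$.

By the law of large numbers, $\hat{\mathcal I}$ converges in Hilbert–Schmidt norm to its mean $\mathcal I$. Hence, for each fixed $t$, we have $1+n\hat{\mathcal I}\ge1+t\hat{\mathcal I}\ge(1+t\mathcal I)/2$ with probability tending to one. Moreover,
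$$
E_\theta|(1+t\mathcal I)^{-1/2}\Xi_n|_H^2\le E_\theta|(1+t\mathcal I)^{-1/2}c_\theta(u',X)|_H^2 .
$$
As $t\to\infty$, the right side tends to the mean square of the projection of $c_\theta(u',X)$ on the kernel of $\mathcal I$. This is zero, because $\mathcal Iv=0$ implies $\mathrm{var}_\theta(v\mid X)=0$ almost surely. The contribution of $u'$ is therefore $o_p(1)$.

It follows that the bounded variable $\max\{\Gamma(F)-\|s\|^2,0\}$ tends to zero in mean. Lemma 1 and (A1) give $\mathrm{var}(F\mid\mathcal E_n)\le\|s\|^2+o_p(1)$. On the event $\Omega_l=\{l(P)=l\}$ we have $\|s\|\le\varepsilon$. By (A1), the indicator of $\Omega_l$ may be replaced by $\mathrm{pr}(\Omega_l\mid\mathcal E_n)$, so
$$
\limsup_nE\{1_{\Omega_l}(|F-N_{nl}|\wedge1)\}\le\varepsilon\,\mathrm{pr}(\Omega_l).
$$
Summing over $l$ proves (A2). □

### A.3. Directions along the model

The next proof uses the translation argument behind the almost everywhere convolution theorem of Hájek and Le Cam; see van der Vaart (1998, Chapter 8).

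**Lemma 3.** *Let $\chi=\chi_1+\chi_2$ be a sum of fields with $\chi_1\in AS$ and $E(\chi_2\mid O)=0$. Then $E\{\exp(\mathrm i\,\mathbb G_n\chi)\mid\mathcal D_n\}\to\exp(-\|\chi\|^2/2)$ in probability.*

*Proof.* Given $\theta$ and the $O_i$, the summands of $\mathbb G_n\chi_2$ are independent and centred. By the strong law they satisfy Lindeberg's condition almost surely, with limiting variance $\|\chi_2\|^2$. In view of (A1), it is therefore enough to prove that
$$
E[N_n\beta(P)\{\exp(\mathrm i\,\mathbb G_n\chi_1)-e^{-\omega/2}\}]\to0,\qquad\omega=\|\chi_1\|^2, \tag{A3}
$$
for every bounded $\beta$ and all complex statistics with $|N_n|\le1$.

On each cell of a countable measurable partition of the values of $P$, we can approximate $\chi_1$ within $\varepsilon$ by $A\bar h$ for a fixed $h\in H$. We may thus assume that $\chi_1=A\bar h$, and that $\omega$ is bounded where $\beta\ne0$.

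The exponential family $\theta+ah$ is differentiable in quadratic mean. This property passes to the observed data, with score $A\bar h$ (Bickel et al., 1993, Proposition A.5.5). The observed-data likelihood ratio of $\theta+an^{-1/2}h$ to $\theta$ is therefore
$$
\Lambda_n(a)=\exp\{a\mathbb G_n\chi_1-a^2\omega/2+o_p(1)\}.
$$
Put $\beta'=\beta e^{-\omega/2}$. Under $\Pi$, the coordinate of $\theta$ along $h$ has a normal density and is independent of the rest. Since translation is continuous in $L^1(\mathbb R)$, the measure $\beta'\Pi$ is continuous in total variation under translation along $h$. Hence, for real $a$,
$$
E\{N_n\beta'\Lambda_n(a)\}=\int E_{\theta+an^{-1/2}h}(N_n)\,\beta'\,d\Pi=E(N_n\beta')+o(1).
$$

Take any subsequence along which $(N_n,\beta,\omega,\mathbb G_n\chi_1)$ converges in law, to $(N,\beta,\omega,\Delta)$ say. Given $(\beta,\omega)$, the variable $\Delta$ is normal with mean zero and variance $\omega$. The ratios $\Lambda_n(a)$ and their limit all have mean one, so they are uniformly integrable. Thus
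$$
E\{N\beta'\exp(a\Delta-a^2\omega/2)\}=E(N\beta').
$$
The left side is an entire function of $a$. Setting $a=\mathrm i$ gives (A3). □

### A.4. Proofs of Theorems 1 and 2

Let copy $0$ consist of $\theta$, the true complete data and the $\tilde Y_i$. For $j\ge1$, let copy $j$ consist of $\theta^{(j)}$, the $j$th completed file and the $\tilde Y_i^{(j)}$. Under missingness at random, the $M+1$ copies are independent and identically distributed given $\mathcal D_n$. Every $o_p(1)$ relation for copy $0$ therefore holds for copy $j$, with the same statistics. Write $\mathbb G_n^{(j)}$ for $\mathbb G_n$ evaluated on copy $j$.

Apply Condition 1 to the kept records. It shows that $n^{1/2}\eta(P)+\mathbb G_n(K\psi/\sigma)$ is a statistic up to $o_p(1)$. Next, $\langle K\psi/\sigma,As\rangle=\langle\psi,s\rangle$ for $s\in S$, so $K\psi/\sigma-\phi$ is orthogonal to $AS$. So are $\rho$ and $\psi_X=E(\psi\mid X)$. By Lemma 2, each of
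$$
n^{1/2}\eta(P)+\mathbb G_n\phi,\qquad\mathbb G_n\rho,\qquad\mathbb G_n\psi_X
$$
takes the same value on all copies, up to $o_p(1)$.

Put $\tilde e=\psi(X,\tilde Y)-\psi_X$, and let $\eta$ be the true value. Condition 1 on copy $j$ now yields
$$
\begin{aligned}
n^{1/2}(\hat\eta^{(j)}-\eta)&=\mathbb G_n^{(0)}(\phi+\rho)+\mathbb G_n^{(j)}(e+\kappa-\phi)+o_p(1),\\
n^{1/2}(\tilde\eta^{(j)}-\eta)&=\mathbb G_n^{(0)}(\phi+\psi_X)+\mathbb G_n^{(j)}(\tilde e-\phi)+o_p(1).
\end{aligned} \tag{A4}
$$
Condition 1 and (A1) also give $n\hat V^{(j)}=W+o_p(1)$.

Given $(\theta,\mathcal D_n)$, the $M$ pairs of second terms in (A4) are independent, and their law depends only on $\mathcal D_n$. By Lemma 3, their characteristic function converges in probability to that of a centred normal pair $(U_j,\tilde U_j)$. Since $\tilde e$ is orthogonal to $e$ and to all functions of $O$,
$$
\mathrm{var}(U_j)=B,\qquad\mathrm{cov}(U_j,\tilde U_j)=J=\langle\phi-\kappa,\phi\rangle .
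$$

Given $\theta$, the first terms in (A4) are functions of the observed data and obey the ordinary central limit theorem. The first of them has variance $T$. Hence the joint characteristic function of all these terms given $\theta$ converges in $L^1(\Pi)$, at each argument, to the product of the corresponding normal characteristic functions.

By Fubini's theorem, every subsequence has a further subsequence along which, for almost every $\theta$, this convergence holds at almost every argument and the remainders vanish in probability. Lévy's continuity theorem then gives convergence in prior probability.

The first terms of (A4) cancel from $B_M$ and $J_M$. The sample mean and sample covariance matrix of normal pairs are independent, which proves Theorem 1 and the limit in Theorem 2. The variable $V_M$ is $W$ plus a linear combination of normal sample covariances, so its variance is $O(M^{-1})$. Its mean is $W-B+2J+B/M$, and
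$$
W-B+2J=\|\kappa\|^2+\|\rho\|^2-\|\phi-\kappa\|^2+2\langle\phi-\kappa,\phi\rangle=T .
$$

Finally, $T>0$. Indeed, $\rho=0$ implies $\psi\in S$ because $A$ is injective, and $\phi=0$ implies $\psi\perp S$. The limiting coverage therefore tends to $1-\alpha$ as $M\to\infty$, for almost every $\theta$. Dominated convergence completes the proof. □

### A.5. Proof of Theorem 3

Call a sequence *negligible* if, for some $c'>0$, its $L^p$ norm under the joint law is $O(n^{-c'})$ for every $p$. Such a sequence tends to zero almost surely, and so does the conditional expectation of its absolute value given $\mathcal D_n$.

Fix rational $\alpha_1,\alpha_2$. Put $\varpi_i=\alpha_1(1-\delta_i)+\alpha_2$ and $\zeta=\alpha_1(\phi-\kappa)+\alpha_2\phi$, and define
$$
F(\theta)=n^{-1/2}\sum_i\varpi_iE_\theta(g\mid X_i),\quad \hat a=n^{-1}\sum_i\varpi_ic_\theta(g,X_i),\quad\hat{\mathcal I}=n^{-1}\sum_i\delta_i\mathcal I_\theta(X_i).
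$$
Let $a$ and $\mathcal I$ be the means of $\hat a$ and $\hat{\mathcal I}$ given $\theta$. Then $(a,v)_H=\langle\zeta,\delta\bar v\rangle$ and $(v,\mathcal Iv)_H=\|\delta\bar v\|^2$.

Let $t=n^\gamma$, for a small $\gamma>0$ chosen below, and set $h=h(\theta)=(t^{-1}+\mathcal I)^{-1}a$. This element minimizes $\|\zeta-\delta\bar h\|^2+t^{-1}|h|_H^2$. Condition 2(b) with $r=t^{1/4}$ shows that $\|\zeta-\delta\bar h\|$ is negligible. The derivatives of $a$ and $\mathcal I$ along $v$ are third central moments, so their norms are at most $CE_\theta|\bar v|\le C(v,\mathcal Iv)_H^{1/2}$. Therefore
$$
|h|_H\le Ct,\qquad|D_vh|_H\le Ct^2(v,\mathcal Iv)_H^{1/2}. \tag{A5}
$$

Define $s_n\in H$ by $(s_n,v)_H=n^{-1/2}\sum_i\delta_i\bar v(Z_i)$, and put $\Delta(\theta)=(s_n,h)_H$. We use the following form of Rosenthal's inequality (Pinelis, 1994). For independent centred Hilbert-valued variables with root mean square at most $u_1$ and norm at most $u_2$, the $L^p$ norm of $n^{-1/2}$ times their sum is at most $C_p(u_1+n^{-1/2}u_2)$. In particular, $|s_n|_H$ has bounded moments of every order.

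*Step 1: comparison of information operators.* We claim that
$$
1+n\mathcal I\le C(\log n)^3(1+n\hat{\mathcal I}) \tag{A6}
$$
outside an event whose probability decreases faster than any power of $n$.

Let $k=\lceil n^{\log n}\rceil$. Let $H_k$ be spanned by the leading $k$ eigenvectors of the form $\int v^2\,d(Q\otimes\nu)$ on $H$, or by all those with nonzero eigenvalue if there are fewer. Since $f\le\exp(2\|\theta\|_w)$, Condition 2(a) shows that the traces of $\mathcal I$ and $\hat{\mathcal I}$ on $H_k^\perp$ have mean $O(k^{-c})$. Both are thus at most $1/n$ outside an event of probability $O(nk^{-c})$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) states that a sum of $n$ independent positive semidefinite $k\times k$ matrices, each with identity mean and norm at most $u$, has an eigenvalue below $n/2$ with probability at most $ke^{-n/(8u)}$. Compress all operators to $H_k$, put $\lambda=(\log n)^3/n$, and apply this bound given $\theta$ to
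$$
(\lambda+\mathcal I)^{-1/2}\{\lambda+\delta_i\mathcal I_\theta(X_i)\}(\lambda+\mathcal I)^{-1/2},
$$
with $u=1+C/\lambda$. It gives $\lambda+\mathcal I\le2(\lambda+\hat{\mathcal I})$ on $H_k$, except with probability $k\exp\{-(\log n)^3/C\}$. Splitting a vector into its components in $H_k$ and $H_k^\perp$ proves (A6).

*Step 2: $G=F+\Delta$ differs negligibly from $E(G\mid\mathcal D_n)$.* Only complete records enter the likelihood, so Lemma 1 applies given $\mathcal D_n$. Since $D_vs_n=-n^{1/2}\hat{\mathcal I}v$,
$$
D_vG=n^{1/2}(a-\mathcal Ih,v)_H+(\Xi_n,v)_H+(s_n,D_vh)_H,\qquad\Xi_n=n^{1/2}\{\hat a-a-(\hat{\mathcal I}-\mathcal I)h\}.
$$
Divide by $(v,(1+n\mathcal I)v)_H^{1/2}$. The three terms are then bounded, respectively, by
$$
\|\zeta-\delta\bar h\|,\qquad|(1+n\mathcal I)^{-1/2}\Xi_n|_H,\qquad Ct^2n^{-1/2}|s_n|_H .
$$

Given $\theta$, the summands of $n^{1/2}\Xi_n$ are centred, have norm at most $Ct$, and have covariance operator at most $Ct^2\mathcal I$. The conditional $L^p$ norm of the middle bound is therefore at most $C_pt(\tau^{1/2}+n^{-1/2})$, where
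$$
\tau=\mathrm{tr}\{\mathcal I(1+n\mathcal I)^{-1}\}\le Cn^{-1/2}+C\exp(2\|\theta\|_w)\,n^{-c/2}.
$$
The last inequality separates the first $\lceil n^{1/2}\rceil$ eigenvalues from the rest. For $\gamma<\min(1,c)/8$, all three bounds are negligible. Where (A6) fails, $\Gamma(G)$ is at most a fixed power of $n$. Hence $\Gamma(G)$ is negligible, and Lemma 1 proves the claim.

*Step 3: posterior normality of $\Delta$.* We combine Gaussian integration by parts with Stein's method, as in Nourdin & Peccati (2009). The Gaussian divergence satisfies $\int\Phi\,\mathrm{div}(h)\,d\Pi=\int D_h\Phi\,d\Pi$. Meyer's inequality bounds its $L^p$ norm by a multiple of the $L^p$ norms of $|h|_H$ and of the Hilbert–Schmidt norm of $Dh$ (Nualart, 2006, §§1.3 and 1.5). By (A5), this bound is $C_pt^2$.

Take $\Phi$ to be $e^{\mathrm iu\Delta}$ times the likelihood. The log likelihood has derivative $n^{1/2}\Delta$ along $h$, so
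$$
E\big[e^{\mathrm iu\Delta}\{\Delta+\mathrm iu\,n^{-1/2}D_h\Delta-n^{-1/2}\mathrm{div}(h)\}\mid\mathcal D_n\big]=0 .
$$
Here $n^{-1/2}\mathrm{div}(h)$ is negligible. Also,
$$
-n^{-1/2}D_h\Delta=(h,\hat{\mathcal I}h)_H-n^{-1/2}(s_n,D_hh)_H
$$
differs negligibly from $\omega=\|\zeta\|^2$. The variable $\omega$ is a bounded function of $P$. By (A1), its posterior mean $\omega_n$ tends to $\omega$ and its posterior variance tends to zero, almost surely.

The posterior characteristic function $\varphi_n$ of $\Delta$ therefore satisfies $\varphi_n'(u)+\omega_nu\varphi_n(u)\to0$ locally uniformly, almost surely. Solving this differential equation gives $\varphi_n(u)\to\exp(-\omega u^2/2)$.

*Step 4: conclusion.* We have the identity
$$
\begin{aligned}
&n^{1/2}\{\alpha_1(\hat\eta^{(j)}-\eta)+\alpha_2(\tilde\eta^{(j)}-\eta)\}\\
&\qquad=\mathbb G_n^{(0)}(\alpha_1A\psi+\alpha_2\psi_X)+F(\theta^{(j)})-F(\theta)+\mathbb G_n^{(j)}(\alpha_1e+\alpha_2\tilde e).
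\end{aligned}
$$
By Step 2, $F(\theta^{(j)})-F(\theta)$ differs negligibly from $\Delta(\theta)-\Delta(\theta^{(j)})$. Given $\theta$, the variance of $\Delta(\theta)-\mathbb G_n^{(0)}\zeta$ is $\|\zeta-\delta\bar h\|^2$, which tends to zero. Since $A\psi+\phi-\kappa=\phi+\rho$, this recovers the first terms of (A4).

Given $(\theta^{(j)},\mathcal D_n)$, the last term of the identity is a normalized sum of independent, centred, uniformly bounded variables. Its variance differs negligibly from $\|\alpha_1e+\alpha_2\tilde e\|^2$ evaluated at $\theta^{(j)}$. Step 3 and (A1) thus show that, almost surely, the conditional law of $\mathbb G_n^{(j)}(\alpha_1e+\alpha_2\tilde e)-\Delta(\theta^{(j)})$ given $\mathcal D_n$ converges to that of $\alpha_1U_j+\alpha_2\tilde U_j$.

All these terms are linear in $(\alpha_1,\alpha_2)$, so rational values determine the joint limit. Finally, $n\hat V^{(j)}$ differs negligibly from $W$ evaluated at $\theta^{(j)}$, whose posterior concentrates almost surely by (A1). By Fubini's theorem, the almost sure statements hold under sampling from $\Pi$-almost every fixed $\theta$. The calculation in §A.4 now applies along the whole sequence. □

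### A.6. Proof of Proposition 1

Let $n_k=2^kn_0$ and $a_k=(4p_0n_k)^{-1/4}$, with $n_0$ so large that $\sum_ka_k\le p_0$. Divide $[0,1]$ into $n_k^3$ equal cells. Let $b_k(x)=\pm\sin(2\pi n_k^3x)$, with an independent random sign on each cell. Let $\Pi'$ be the law of $m=\sum_k\tau_ka_kb_k$, where the $\tau_k$ are independent Bernoulli$(1/2)$ variables. These functions are Hölder of every order below $1/12$.

Fix $k$, put $n=n_k$, and condition on $m_0=m-\tau_ka_kb_k$. Since $\int m_0b_k$ has mean zero and variance at most $n^{-3}$,
$$
\eta=\int m_0^2+\tau_ka_k^2/2+o_p(n^{-1/2}),\qquad a_k^2/2>7n^{-1/2}.
$$
An estimate within $3n^{-1/2}$ of $\eta$ therefore determines $\tau_k$, outside an event of vanishing probability.

With probability at least $1-1/n$, the $X_i$ lie in distinct cells. On this event, after averaging over the signs, the outcomes are independent with probabilities
$$
\{(1+m_0y_1)(1+m_0y_2)+\tau_ka_k^2b_k^2\,y_1y_2\}/4 .
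$$
The chi-squared divergence of $\tau_k=1$ from $\tau_k=0$ is at most $a_k^4/(1-m_0^2)^2\le2a_k^4$ for each respondent. The expected total Kullback–Leibler divergence is thus at most $2np_0a_k^4=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2+o(1)$. Every rule for guessing $\tau_k$ therefore errs with probability at least $1/4-o(1)$, which proves the displayed bound.

A centred normal variable with variance below one exceeds $3$ in absolute value with probability less than $1/4$. The last assertion follows by dominated convergence. □

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. & Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Bickel, P. J. & Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā* A **50**, 381–93.

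Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**, 366–89.

Castillo, I. & Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43**, 2353–83.

Chen, H. Y., Xie, H. & Qian, Y. (2011). Multiple imputation for missing values through conditional semiparametric odds ratio models. *Biometrics* **67**, 799–809.

Chérief-Abdellatif, B.-E. & Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21**, 903–23.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–7. CNRS.

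Fay, R. E. (1992). When are inferences from multiple imputation valid? *Proc. Survey Res. Meth. Sect., Am. Statist. Assoc.*, 227–32.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27**, 1119–40.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* **9**, 538–58.

Murray, J. S. (2018). Multiple imputation: a review of practical and theoretical findings. *Statist. Sci.* **33**, 142–59.

Nourdin, I. & Peccati, G. (2009). Stein's method on Wiener chaos. *Prob. Theory Rel. Fields* **145**, 75–118.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Prob.* **22**, 1679–706.

Ray, K. & van der Vaart, A. W. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* **48**, 2999–3020.

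Ritov, Y. & Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–38.

Ritov, Y., Bickel, P. J., Gamst, A. C. & Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* **29**, 619–39.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Robins, J. M., Rotnitzky, A. & Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Am. Statist. Assoc.* **89**, 846–66.

Robins, J. M. & Wang, N. (2000). Inference for imputation estimators. *Biometrika* **87**, 113–24.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

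van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, N. & Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* **85**, 935–48.

Xie, X. & Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective (with discussion). *Statist. Sinica* **27**, 1485–594.

Yang, S. & Kim, J. K. (2016). A note on multiple imputation for method of moments estimation. *Biometrika* **103**, 244–51. arXiv:1508.06977.

Yiu, A., Fong, E., Holmes, C. & Rousseau, J. (2023). Semiparametric posterior corrections. arXiv:2306.06059.

Yu, S., D'Agostino McGowan, L. & Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
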